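# Sharp Noise Conditions for Strongly Consistent Confidence Regions in Regression with Bounded Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Sign-Perturbed Sums (SPS) method gives confidence regions with exact coverage under independent symmetric noise. The regions are known to be strongly consistent if the noise variances do not grow too fast. This paper determines how far such a condition can be relaxed, for any method, when the variances are unknown and the regressors are deterministic, bounded and persistently exciting. We constrain only the excitation carried by low-variance samples, and obtain necessary and sufficient series tests. In the simplest case, samples of variance at most one supply excitation at least $k_n$ by time $n$. Consistency is then possible if and only if $\sum(k_n/n)^2=\infty$ for symmetric noise, and if and only if $\sum(k_n/n)^{4/3}=\infty$ for Gaussian or symmetric unimodal noise. Variants of SPS with exact coverage attain both limits. The first limit is attained without knowing $k_n$. We prove that the second cannot be, and for a scalar parameter we find the critical exponent for methods that do not know $k_n$.

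## I. INTRODUCTION

The quality of measurements often varies over a long experiment, and the user may not know which samples are accurate. It is then natural to ask how much accurate data is needed for the uncertainty about a model to vanish.

The SPS method [2] builds confidence regions with exact finite-sample coverage for independent symmetric noise $\{N_t\}$. Csáji, Campi and Weyer [1] proved that these regions shrink almost surely to the true parameter, under conditions on the regressors and the restriction

$$\sum_{t\ge1}(\mathbb E[N_t^2])^2/t^2<\infty.\tag{1}$$

Later work treats the asymptotic shape [3], ARX systems [4] and sample complexity [5]. Condition (1) restricts every noise term, although exact coverage restricts the size of none.

Unknown, unequal noise levels have also been studied in point estimation. Mizera and Wellner [6] characterized weak consistency of the median. D'Orsi, Novikov and Steurer [7] showed that, for well-spread designs of fixed dimension, Huber regression is consistent if the number of accurate samples is much larger than $n^{1/2}$. For the common mean of Gaussian variables [8], the corresponding number is $n^{1/4}$ up to logarithmic factors. The lower bound is due to Liang and Yuan [9], and adaptive upper bounds are due to Compton and Valiant [10] and to Han, Shetty and Shkrob [11]. Regression versions are studied in [12], [13].

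These fixed-sample bounds do not settle consistency along one infinite record. The lower bounds may use a different noise law for each $n$, and the upper bounds do not tend to zero below $n^{1/2}$ and $n^{1/4}$. We show that consistency remains possible somewhat below both powers, and we find the exact boundary for an arbitrary profile of noise levels. The regressors are assumed deterministic, bounded and persistently exciting.

Beyond the boundary, every valid procedure fails for some single noise law. For symmetric noise, one exact procedure works right up to the boundary. For Gaussian noise no single procedure does, in contrast with the near-optimal adaptation available at a fixed sample size.

Section II describes the setting and the modified SPS regions. Section III states the lower bounds and the matching consistency theorems, and Section IV works out an example. The longer proofs are in the appendices.

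## II. SIGN-PERTURBED SUMS WITH BOUNDED SCORES

### A. Problem Setting

We observe

$$Y_t=\varphi_t^\top\theta^*+N_t,\qquad t=1,2,\dots,$$

where $\theta^*\in\mathbb R^d$ is unknown. The residuals are $e_t(\theta)\triangleq Y_t-\varphi_t^\top\theta$, and $B_r(\theta)$ is the closed ball of radius $r$ around $\theta$.

A *procedure* builds sets $\hat\Theta_n$ from $Y_1,\dots,Y_n$, the regressors and independent randomization. It is *exact* at level $p$ if $\mathbb P(\theta^*\in\hat\Theta_n)=p$ for every $n$, every $\theta^*$ and all independent symmetric noise. It is *strongly consistent* on a class of noise laws if, for each law in the class, each $\theta^*$ and each $\varepsilon>0$, almost surely $\hat\Theta_n\subseteq B_\varepsilon(\theta^*)$ for all large $n$.

### B. Main Assumptions

The following assumptions hold throughout.

**A1** *The $N_t$ are independent, and each is symmetric about zero.*

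**A2** *The regressors are deterministic and $\|\varphi_t\|\le1$.*

**A3** *$R_n\triangleq\frac1n\sum_{t\le n}\varphi_t\varphi_t^\top$ converges to a positive definite matrix $R$.*

Any finite bound in A2 can be scaled to one. This assumption is more restrictive than that of [1], which lets the regressors grow.

Let $\sigma_t\triangleq(\mathbb E[N_t^2])^{1/2}\in[0,\infty]$. The excitation supplied by samples with noise level at most $s$ is

$$K_n(s)\triangleq\lambda_{\min}\Big(\sum_{t\le n:\ \sigma_t\le s}\varphi_t\varphi_t^\top\Big),\qquad s\ge1.$$

A *profile* $k$ is a family of numbers $0\le k_n(s)\le\lambda_{\min}(nR_n)$ that is nondecreasing in $n$ and in $s$. In particular, $K$ is a profile.

Let $\mathcal S(k)$ be the class of noise laws with $K_n(s)\ge k_n(s)$ for all $n$ and $s$. Let $\mathcal U(k)$ and $\mathcal G(k)$ be the subclasses in which every $N_t$ is unimodal and Gaussian, respectively. *Unimodal* means that $N_t$ is distributed as $\Xi_tU$, with $U$ uniform on $[-1,1]$ and independent of $\Xi_t\ge0$. By Khinchin's theorem this is the usual notion. Thus $\mathcal G(k)\subseteq\mathcal U(k)\subseteq\mathcal S(k)$.

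The results are expressed through

$$\rho_n(k)\triangleq\sup_{s\ge1}\frac{k_n(s)}{ns},\qquad \gamma_n(k)\triangleq\Big(\int_1^\infty\frac{k_n(s)^2}{n^2s^4}\,ds\Big)^{1/3}.$$

### C. Intuitive Idea

Suppose that a fraction $f$ of the samples is accurate. The remaining noise terms can be chosen to hide them. With symmetric noise, the pooled noise density can be a smooth bump of width $1/f$, whose Fisher information is of order $f^2$. With Gaussian noise, the accurate samples leave a narrow peak. On a background of height $g$, the peak contributes information $f^2/g$ and the background contributes $g^2$, so the minimum is of order $f^{4/3}$. Consistency should be possible exactly when these contributions have an infinite sum over time.

The original SPS regions are built around the least-squares estimate, which a few very noisy samples can ruin. We therefore perturb bounded functions of the residuals. The weights keep the perturbed statistics bounded, while the reference statistic diverges at false parameters.

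### D. Formal Construction of the Confidence Region

Each statistic defined below has a reference value $Z_0(\theta)$ and perturbed values $Z_1(\theta),\dots,Z_{m-1}(\theta)$. Table I combines up to three statistics.

> **TABLE I. PSEUDOCODE: COMBINED SPS REGION**
>
> 1. Write the rational level $p\in(0,1)$ as $1-q/m$, with integers $m>q\ge3$.
> 2. Independently draw fair bits $\xi_t\in\{0,1\}$, fair signs $\alpha_{i,t}$ for $1\le i<m$, and a uniform permutation of $\{0,\dots,m-1\}$ for breaking ties. Put $\alpha_{0,t}=1$. Keep these draws as $n$ grows.
> 3. Given $\theta$, rank the $m$ values of each statistic, with rank 1 for the smallest. Let $W_i$ be the largest rank received by index $i$.
> 4. Include $\theta$ in $\hat\Theta_n$ if the rank of $W_0$ among $W_0,\dots,W_{m-1}$ is at most $m-q$.

Samples with $\xi_t=0$ serve only for tuning. General perturbed statistics appear in [14], residual signs are used in [15], and step 3 is the minimum p-value combination of resampling theory [16].

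### E. The Statistics

Let $I_0=\{1\}$, $I_j=\{2^{j-1}+1,\dots,2^j\}$, $J=\lfloor\log_2n\rfloor$ and $h(x)=x/(1+x^2)$.

*The first statistic* removes distant parameters:

$$Z_i^{(1)}(\theta)\triangleq\Big\|\sum_{t\le2^J}t^{-1}\xi_t\alpha_{i,t}\varphi_t\,\mathrm{sign}(e_t(\theta))\Big\|.$$

*The second statistic* learns its scales and weights from the data. For $b\in\{0,1\}$ put

$$Q^b_{j,l}\triangleq\sum_{t\le2^j}\mathbb 1\{\xi_t=b,\ |Y_t|\le2^l\}\,\varphi_t\varphi_t^\top.$$

Let $x_j\triangleq\max_{0\le l\le j}2^{-j/2-l}\lambda_{\min}(Q^0_{j,l})$, let $l_j$ be the smallest maximizer, and let $w_j\triangleq x_j/(1+x_1^2+\dots+x_j^2)$. Then

$$Z_i^{(2)}(\theta)\triangleq\Big\|\sum_{j=1}^J2^{-j/2}w_j\sum_{t\le2^j}\xi_t\alpha_{i,t}\varphi_t\arctan(2^{-l_j}e_t(\theta))\Big\|.\tag{2}$$

*The third statistic* uses a given profile $k$. Write $\gamma_\tau=\gamma_\tau(k)$ and $V_M=\sum_{\tau\le M}\gamma_\tau^2$. If $V_n<2$, the statistic is zero. Otherwise let $j=\lfloor\log_2V_n\rfloor$, and let $M$ be the first index with $V_M\ge2^j$. Omitting terms with $\gamma_\tau=0$, define

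$$b_t\triangleq\Big(\sum_{\tau=t}^M\frac{\sqrt{\gamma_\tau}}\tau\Big)^2,\qquad \nu_t(s)\triangleq\sum_{\tau=t}^M\frac{k_\tau(s)}{\tau^2\gamma_\tau s^3},$$

$$\psi_t(x)\triangleq b_t\arctan x+\int_1^\infty h(x/s)\nu_t(s)\,ds,\qquad G_t(x)\triangleq b_t+\int_1^\infty\frac{s\,\nu_t(s)}{s+|x|}\,ds.$$

With the shaping matrix $\hat A(\theta)\triangleq V_M\,\mathrm{Id}+\sum_{t\le M}\xi_tG_t(e_t(\theta))^2\varphi_t\varphi_t^\top$, set

$$Z_i^{(3)}(\theta)\triangleq j^{-2}\Big\|\hat A(\theta)^{-1/2}\sum_{t\le M}\xi_t\alpha_{i,t}\varphi_t\psi_t(e_t(\theta))\Big\|.\tag{3}$$

*The fourth statistic* is for $d=1$. With $\zeta_t(\theta)\triangleq\xi_t\varphi_th(e_t(\theta))$, set

$$Z_i^{(4)}(\theta)\triangleq\Big|\sum_{j=1}^J2^{-j/2}\sum_{t,\tau\in I_j,\ t\ne\tau}\alpha_{i,t}\alpha_{i,\tau}\zeta_t(\theta)\zeta_\tau(\theta)\Big|.\tag{4}$$

**Theorem 1:** *Assuming A1 and A2, the procedure of Table I is exact for any selection of these statistics.*

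*Proof:* We follow the argument of [2]. Write $N_t=\epsilon_t|N_t|$, with fair signs $\epsilon_t$ independent of the magnitudes. Condition on the bits, the magnitudes and the outputs with $\xi_t=0$. The $m$ vectors $(\alpha_{i,t}\epsilon_t)_{t:\xi_t=1}$ are then i.i.d., and at $\theta^*$ each statistic applies one function to each of them. The final ranks therefore form an exchangeable permutation of $1,\dots,m$, so the rank of index 0 is uniform. □

## III. STRONG CONSISTENCY AND ITS LIMITS

To discuss procedures that do not know the profile, we need one more family of classes. For $a>0$, let $\mathcal U_a$ and $\mathcal G_a$ consist of the unimodal and the Gaussian noise laws, respectively, for which

$$\sum_{n\ge1}\frac1n\Big(\frac{K_n(1)}{n^{1/4}}\Big)^a=\infty.\tag{5}$$

Since $K_n$ is monotone, (5) is equivalent to $\sum_j(2^{-j/4}K_{2^j}(1))^a=\infty$. Hence these classes shrink as $a$ grows.

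The first result applies to all procedures, whether or not they use sign perturbations.

**Theorem 2:** *Assume A1–A3, and let $\mathcal C$ be one of the following classes:*

*(a) $\mathcal S(k)$, where $\sum_n\rho_n(k)^2<\infty$;*

*(b) $\mathcal G(k)$, where $\sum_n\gamma_n(k)^2<\infty$;*

*(c) $\mathcal G_a$, where $0<a<2$.*

*For every $\eta>0$ there is an $\varepsilon>0$ with the following property. Suppose that a procedure satisfies $\liminf_n\mathbb P(\theta^*\in\hat\Theta_n)\ge p$ for all true parameters and all laws in $\mathcal C$, where $p\in(0,1]$. Then, for every $\theta^*$ and every $\theta'\in B_\varepsilon(\theta^*)$, some law in $\mathcal C$ gives*

$$\limsup_{n\to\infty}\mathbb P_{\theta^*}(\theta'\in\hat\Theta_n)\ge p-\eta.$$

A fixed false parameter thus returns infinitely often with probability at least $p-\eta$, which rules out strong consistency. Applying the theorem with $p=1$ and $\eta=1/2$ to the balls $B_{\varepsilon/3}(\hat\theta_n)$ shows also that no estimator $\hat\theta_n$ is consistent in probability throughout $\mathcal C$.

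Part (a) is matched by a procedure that needs no information about the noise levels.

**Theorem 3:** *Assuming A1–A3, the procedure using $Z^{(1)}$ and $Z^{(2)}$ is strongly consistent for every noise law with*

$$\sum_{n\ge1}\rho_n(K)^2=\infty.\tag{6}$$

*It suffices that (6) hold with $K$ replaced by*

$$\bar K_n(s)\triangleq\lambda_{\min}\Big(\sum_{t\le n}\mathbb P(|N_t|\le s)\,\varphi_t\varphi_t^\top\Big).$$

The second version requires no moments. It implies the first, because Chebyshev's inequality gives $\bar K_n(2s)\ge\frac34K_n(s)$.

Call a class *monotone* if, together with any law, it contains every law whose $K$ is everywhere at least as large. Theorems 2(a) and 3 show that (6) is the weakest monotone assumption that permits consistency.

**Corollary 4:** *Assuming A1–A3, a monotone class admits an exact, strongly consistent procedure if and only if all its members satisfy (6). In particular, $\mathcal S(k)$ admits one if and only if $\sum_n\rho_n(k)^2=\infty$.*

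Part (b) is matched when the profile is given. The individual variances and the positions of the accurate samples remain unknown.

**Theorem 5:** *Assume A1–A3 and $\sum_n\gamma_n(k)^2=\infty$. The procedure using $Z^{(1)}$ and $Z^{(3)}$, built from $k$, is strongly consistent on $\mathcal U(k)$.*

In Theorems 3 and 5, minimizing $Z_0^{(2)}(\theta)+\|\theta\|$ or $Z_0^{(3)}(\theta)+\|\theta\|$, respectively, also gives a strongly consistent point estimate.

The dependence on $k$ in Theorem 5 cannot be removed. Every law in $\mathcal G_{4/3}$ has $\sum_n\gamma_n(K)^2=\infty$, so Theorem 5 covers it with a suitable profile. By Theorem 2(c), no single procedure covers them all. For a scalar parameter, the exponent 2 in that lower bound is sharp.

**Theorem 6:** *Assume A1–A3 and $d=1$. The procedure using $Z^{(1)}$, $Z^{(2)}$ and $Z^{(4)}$ is strongly consistent on $\mathcal U_2$. Consequently, each of $\mathcal U_a$ and $\mathcal G_a$ admits an exact, strongly consistent procedure if and only if $a\ge2$.*

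## IV. EXAMPLE

Consider the FIR system $Y_t=\theta_1^*u_{t-1}+\theta_2^*u_{t-2}+N_t$, with an input that alternates between 0 and 1. Here $K_n(s)$ is the smaller of the numbers of odd and even times $t\le n$ with $\sigma_t\le s$.

### A. Growing Variances

If $\sigma_t\ge1$ is nondecreasing, then $\rho_n(K)\ge\lambda_{\min}(R_n)/\sigma_n$. Theorem 3 therefore applies whenever $\sum\sigma_t^{-2}=\infty$. For Gaussian noise, this condition is necessary even when the variances are known. It allows $\sigma_t\asymp\sqrt{t\log t}$, whereas (1) already fails for $\sigma_t=t^{1/4}$.

### B. Rare Accurate Measurements

Now suppose only that $K_n(1)\ge k_n$, with no restriction on the other samples. For this profile, $\rho_n=k_n/n$ and $\gamma_n=3^{-1/3}(k_n/n)^{2/3}$. The theorems give the following boundaries.

| Noise | Order of $k_n$ | Consistency is possible exactly when |
|---|---|---|
| Symmetric | $n^{1/2}/(\log n)^c$ | $c\le1/2$ |
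| Gaussian or symmetric unimodal | $n^{1/4}/(\log n)^c$ | $c\le3/4$ |

For positive $c$ in these ranges, the fixed-sample error bounds discussed in Section I do not tend to zero. Consistency comes from pooling small amounts of information over infinitely many time scales.

## V. SUMMARY AND CONCLUSION

For deterministic, bounded and persistently exciting regressors, two series tests decide which variance profiles permit strongly consistent confidence regions. Requiring exact coverage under all independent symmetric noise does not move either boundary. One procedure attains the boundary for symmetric noise, while the Gaussian boundary cannot be attained for all profiles at once.

The constructions are designed to reach these limits, and we make no claim about their small-sample size or shape. Whether Theorem 6 extends to $d\ge2$ is left open.

## APPENDIX I
## PRELIMINARIES

Write $\tilde\theta=\theta^*-\theta$ and $\mu_t=\varphi_t^\top\tilde\theta$, so that $e_t(\theta)=N_t+\mu_t$. Put $\omega_t=\mathbb P(|N_t|\le1)$. Positive constants $c,C$ may change from line to line. They may depend on the regressors, on $\theta^*$ and on a fixed radius $r$, but not on time indices. A3 implies

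$$2^{1-j}\sum_{t\in I_j}\varphi_t\varphi_t^\top\to R.\tag{7}$$

### A. Concentration

Let $Q$ be a finite sum $\sum_t\delta_t\varphi_t\varphi_t^\top$ with independent $\delta_t\in\{0,1\}$, and let $\Lambda=\lambda_{\min}(\mathbb EQ)$. Then

$$\mathbb P(\lambda_{\min}(Q)\le\Lambda/2)\le de^{-\Lambda/8},\qquad\mathbb P(\lambda_{\min}(Q)\ge2\Lambda+z)\le e^{-z}.\tag{8}$$

The first inequality is the matrix Chernoff bound [17]. The second follows from $\mathbb E\exp(u^\top Qu)\le e^{(e-1)\Lambda}$, where $u$ is a unit eigenvector of $\mathbb EQ$ for $\Lambda$.

### B. Uniformity in the Parameter

Let $H$ be the Sobolev space of functions on $B_r(\theta^*)$ with square-integrable derivatives up to order $d$. It is a Hilbert space, and Sobolev's embedding gives $\sup\|f\|\le C\|f\|_H$. For independent, centered, $H$-valued $f_t$, Doob's inequality therefore gives

$$\mathbb E\sup_n\sup_{\theta\in B_r(\theta^*)}\Big\|\sum_{t\le n}f_t(\theta)\Big\|^2\le C\sum_t\mathbb E\|f_t\|_H^2.\tag{9}$$

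By A2, for a vector $v$ and a smooth function $\psi$,

$$\|v\,\psi(e_t(\cdot))\|_H\le C\|v\|\max_{0\le l\le d}\ \sup_{|\mu|\le r}|\psi^{(l)}(N_t+\mu)|.\tag{10}$$

### C. Unimodal Noise

If $N_t$ is unimodal, $|N_t|$ has a nonincreasing density on $(0,\infty)$, which is at most $\omega_t$ on $(1,\infty)$. Let $g\ge0$ be even and nonincreasing on $[0,\infty)$, with $g(0)\le2g(1)$. Then

$$\mathbb E\,g(N_t)^2\le\omega_tg(0)^2+\omega_t\int_1^\infty g^2\le4\omega_t\int_0^\infty g^2.\tag{11}$$

For $x>0$ and $\mu\ge0$, the inequality $\log z\ge1-1/z$ gives

$$\mathbb E\,h\Big(\frac{xU+\mu}s\Big)=\frac s{4x}\log\frac{s^2+(x+\mu)^2}{s^2+(x-\mu)^2}\ge\frac{s\mu}{s^2+(x+\mu)^2}.$$

The outer inequality also holds at $x=0$. By symmetry, for every real $\mu$,

$$\mu\,\mathbb E\,h\Big(\frac{N_t+\mu}s\Big)\ge\mu^2\,\mathbb E\frac s{s^2+(\Xi_t+|\mu|)^2}\ge0.\tag{12}$$

If $\sigma_t\le s$, $s\ge1$ and $|\mu|\le r$, this is at least $\mu^2/((7+2r^2)s)$, by Jensen's inequality and $\mathbb E\Xi_t^2=3\sigma_t^2$.

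### D. Reduction to Bounded Sets

Say that a nonnegative statistic *separates* if, almost surely, the following hold for all $0<\varepsilon<r$:

- **(S1)** $Z_0(\theta^*)$ and $\sup_{\theta\in B_r(\theta^*)}Z_i(\theta)$, $i\ge1$, are bounded in $n$.
- **(S2)** $\inf_{\varepsilon\le\|\tilde\theta\|\le r}Z_0(\theta)\to\infty$.

It suffices to check these for each rational pair $\varepsilon,r$.

**Lemma 7:** *A procedure that uses $Z^{(1)}$ and a separating statistic $Z$ is strongly consistent. If $Z_0$ is continuous, the minimizers of $Z_0(\theta)+\|\theta\|$ converge almost surely to $\theta^*$.*

*Proof:* At most three indices have $W_i=m$. Since $q\ge3$, a parameter is excluded whenever its reference value is strictly the largest for one statistic. By (S1) and (S2), it remains to show that the regions eventually lie in a fixed, possibly random, ball.

Condition on the outputs and the bits. As $\theta$ varies, $(\mathrm{sign}\,e_t(\theta))_{t\in I_j}$ takes at most $C2^{jd}$ values, one for each face of a hyperplane arrangement. Fix one such value and $i\ge1$. By Hoeffding's inequality, a coordinate of the contribution of $I_j$ to the sum in $Z_i^{(1)}$ exceeds $2^{-j/4}$ in modulus with probability at most $2\exp(-2^{j/2-2})$. A union bound and the Borel–Cantelli lemma give

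$$\Gamma\triangleq\sup_{i\ge1,\,n,\,\theta}Z_i^{(1)}(\theta)<\infty\quad\text{a.s.}$$

Also $\Gamma'\triangleq\sup_nZ_0^{(1)}(\theta^*)<\infty$ a.s., because the underlying sum is an $L^2$-bounded martingale.

Write $\tilde\theta=ru$ with $\|u\|=1$ and $r>0$, and let $z_t=\varphi_t^\top u$. We have

$$z_t[\mathrm{sign}(N_t+rz_t)-\mathrm{sign}\,N_t]\ge0,\qquad z_t\,\mathrm{sign}(N_t+rz_t)\ge z_t^2-2|N_t|/r.$$

Project the reference sum on $u$, and let $T\le2^J$ be a power of two. Using the first inequality for $t>T$ and the second for $t\le T$ gives

$$Z_0^{(1)}(\theta)\ge\lambda_{\min}\Big(\sum_{t\le T}t^{-1}\xi_t\varphi_t\varphi_t^\top\Big)-\frac2r\sum_{t\le T}|N_t|-2\Gamma'.$$

The eigenvalue tends to infinity with $T$, by (7) and the almost sure convergence of $\sum t^{-1}(\xi_t-\frac12)\varphi_t\varphi_t^\top$. Choose $T$ so that it exceeds $\Gamma+2\Gamma'+1$. For all $n\ge T$, every $\theta$ with $r>2\sum_{t\le T}|N_t|$ is then excluded.

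Finally, comparison with $\theta^*$ and (S1) show that both $\|\theta\|$ and $Z_0(\theta)$ stay bounded along the minimizers. By (S2), the minimizers converge to $\theta^*$. □

## APPENDIX II
## PROOF OF THEOREM 2: LOWER BOUNDS

We randomize the noise levels, as in [9], and use the principle that finite total Fisher information prevents perfect discrimination of translates [18].

### A. Reduction to a Mixture

Suppose that the noise law is drawn at random, and let $\bar P_\theta$ be the resulting law of the output sequence. It suffices to arrange two properties:

1. The drawn law belongs to $\mathcal C$ with probability at least $1-\eta/4$.
2. The total variation distance between $\bar P_{\theta^*}$ and $\bar P_{\theta'}$ is at most $\eta/4$ whenever $\|\theta'-\theta^*\|\le\varepsilon$.

Indeed, Fatou's lemma then gives $\liminf_n\bar P_{\theta'}(\theta'\in\hat\Theta_n)\ge p-\eta/4$. Under $\bar P_{\theta^*}$, the same lower limit is at least $p-\eta/2$. By the reverse Fatou lemma, the integral of $\limsup_n\mathbb P_{\theta^*}(\theta'\in\hat\Theta_n)$ over the drawn laws in $\mathcal C$ is at least $p-3\eta/4$. One of these laws proves the claim.

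We use the Hellinger distance, $\mathsf H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Total variation is at most $\mathsf H$. Moreover, $\mathsf H^2$ is subadditive over products and is at most the $\chi^2$ divergence.

If $\sqrt f$ is absolutely continuous, a shift by $\mu$ gives $\mathsf H^2\le\mu^2\mathcal I(f)/4$, where $\mathcal I(f)=4\int((\sqrt f)')^2$ is the Fisher information. Hence property 2 holds for small $\varepsilon$ if, under the mixture, the noise terms are independent with summable Fisher informations.

### B. Meeting the Profile

For integers $l\ge0$ define

$$u_{t,l}=2^lt^{-7/8}+\sup_{n\ge t}\frac{k_n(2^{l+1})}n,$$

which is nonincreasing in $t$. Suppose that the levels $\sigma_t$ are drawn independently with

$$\mathbb P(\sigma_t\le2^l)\ge\min(1,Lu_{t,l})\quad\text{for all }t,l.\tag{13}$$

We claim that $K\ge k$ with probability tending to one as $L\to\infty$.

It is enough that $K_n(2^l)\ge k_n(2^{l+1})$ for all $n$ and $l$. This is trivial if $R_n$ is singular. It holds almost surely if $Lu_{n,l}\ge1$, since all of the first $n$ samples then count.

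Let $\lambda_0>0$ be the infimum of $\lambda_{\min}(R_n)$ over the nonsingular $R_n$, and take $L\ge2/\lambda_0$. In the remaining cases, (8) applies with $\Lambda\ge L\lambda_0nu_{n,l}\ge2k_n(2^{l+1})$. The total failure probability is therefore at most

$$\sum_{n\ge1}\sum_{l\ge0}d\exp(-L\lambda_02^ln^{1/8}/8),$$

which tends to zero. Fix $L$ so that it is at most $\eta/4$.

Next put $\bar\rho_t=\sup_l2^{-l}u_{t,l}$ and $\bar\gamma_t=(\sum_l8^{-l}u_{t,l}^2)^{1/3}$. For $t\in I_j$, monotonicity of $k$ gives

$$\sup_{n\ge t}\frac{k_n(s)}n\le2\sup_{i\ge j}\frac{k_{2^i}(s)}{2^i}.$$

Integration over the intervals $[2^{l+1},2^{l+2}]$ gives $\sum_l8^{-l}(k_n(2^{l+1})/n)^2\le C\gamma_n^3$. Bounding suprema by sums and using subadditivity of $x^{2/3}$, we get

$$\bar\rho_t^2\le C\Big(t^{-7/4}+\sum_{i\ge j}\rho_{2^i}^2\Big),\qquad\bar\gamma_t^2\le C\Big(t^{-7/6}+\sum_{i\ge j}\gamma_{2^i}^2\Big).$$

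Also $2^i\rho_{2^i}^2\le4\sum_{n\in I_{i+1}}\rho_n^2$, and likewise for $\gamma$. Summing over $t$ shows that $\sum\bar\rho_t^2<\infty$ in case (a) and $\sum\bar\gamma_t^2<\infty$ in case (b).

### C. Case (a)

Let $X_t$ be i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$, and $\mathbb P(|X_t|\le y)\ge\min(1,y)$.

Draw $\sigma_t=|X_t|/(L\bar\rho_t)$. Given these levels, let $N_t=\pm\sigma_t$ with independent fair signs. Then (13) holds. Under the mixture, the $N_t$ are independent and distributed as $X_t/(L\bar\rho_t)$. Their Fisher informations $\pi^2L^2\bar\rho_t^2$ are summable.

### D. Case (b)

Fix $t$. Put $z_l=Lu_{t,l}$ and $g=L^{2/3}\bar\gamma_t$, so that $g^3=\sum_l8^{-l}z_l^2$. Let $b$ be the integer power of two in $(1/(4g),1/(2g)]$.

Give $\sigma_t$ the value $2^l$ with probability $z_l$ for each $l\ge0$ with $2^l<b$, and the value $b$ otherwise. Since $z_l\le(2^lg)^{3/2}$, these probabilities $z_l$ sum to less than $1/2$. Thus the law is well defined, gives $b$ probability at least $1/2$, and satisfies (13). Given the levels, let the $N_t$ be independent centered Gaussians.

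Write $\phi_s$ for the centered Gaussian density with standard deviation $s$. For $s,s'<b$,

$$\int\frac{\phi_s'\phi_{s'}'}{\phi_b}=\frac b{(ss')^3(s^{-2}+s'^{-2}-b^{-2})^{3/2}}\le\frac b{\max(s,s')^3}.$$

Also, since $\sum_{i\in\mathbb Z}8^{-|i|/2}<3$,

$$\sum_{l,l'}z_lz_{l'}8^{-\max(l,l')}=\sum_{l,l'}(8^{-l/2}z_l)(8^{-l'/2}z_{l'})8^{-|l-l'|/2}\le3g^3.$$

The mixture density $f_t$ is at least $\phi_b/2$. Separating its $\phi_b$ component gives

$$\mathcal I(f_t)\le\frac2{b^2}+4\int\frac{\big(\sum_{2^l<b}z_l\phi_{2^l}'\big)^2}{\phi_b}\le\frac2{b^2}+12bg^3\le38L^{4/3}\bar\gamma_t^2.$$

This is summable in $t$.

### E. Case (c)

Put $\kappa=2/(2+a)>1/2$. For $j\ge1$ let $b_j=2^{j/2}j^\kappa$ and $z_j=(2^jb_j)^{-1/2}$, and set $\sigma_1=1$.

Independently declare each block $I_j$ with $j\ge j_0$ *active* with probability $j^{-\kappa}$. In an active block, each $\sigma_t$ independently equals 1 with probability $z_j$, and $b_j$ otherwise. In the other blocks, $\sigma_t=b_j$. Given the levels, the noise is Gaussian.

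By (7), (8) and Borel–Cantelli, almost surely every sufficiently late active block has

$$K_{2^j}(1)\ge c2^jz_j=c2^{j/4}j^{-\kappa/2}.$$

The sum of $j^{-\kappa a/2}$ over the active blocks diverges almost surely, because its terms are independent and bounded, with means $1/j$. So the drawn law belongs to $\mathcal G_a$ almost surely.

Let $P^0_\theta$ be the output law with no active blocks. Its noise terms are independent, with total Fisher information $1+\sum_j2^{j-1}b_j^{-2}<\infty$.

We have $\int\phi_1^2/\phi_b\le b$ for $b\ge1$. Hence the $\chi^2$ divergence of block $j\ge j_0$ under $\bar P_\theta$ from the same block under $P^0_\theta$ is at most

$$j^{-2\kappa}\big[(1+z_j^2b_j)^{2^{j-1}}-1\big]\le j^{-2\kappa}(e^{1/2}-1).$$

Thus $\mathsf H^2(\bar P_\theta,P^0_\theta)\le\sum_{j\ge j_0}j^{-2\kappa}$ for every $\theta$. Property 2 follows from the triangle inequality, on taking $j_0$ large and $\varepsilon$ small. □

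## APPENDIX III
## PROOF OF THEOREM 3: SYMMETRIC NOISE

Assume $\sum_n\rho_n(\bar K)^2=\infty$. We show that $Z^{(2)}$ separates. Let $S_i(\theta)$ be the vector inside the norm in (2).

*Proof of (S1).* Condition on the bits and the outputs with $\xi_t=0$. This fixes all $w_j$ and $l_j$. A telescoping sum gives $\sum_jw_j^2\le1$.

Split the $j$th inner sum in (2) into the blocks $I_{j-\ell}$, $0\le\ell\le j$. For fixed $\ell$ and $i\ge1$, the pieces belonging to different $j$ are independent and centered. By (10), their mean squared $H$-norms, including the weights, are at most $C2^{-\ell}w_j^2$.

By (9), the supremum of their partial sums over $J$ and $\theta\in B_r(\theta^*)$ has $L^2$-norm at most $C2^{-\ell/2}$. This is summable in $\ell$. The same argument applies to $S_0(\theta^*)$, whose terms are centered by A1.

*Proof of (S2).* The number $\Lambda_{j,l}=\lambda_{\min}(\mathbb EQ^b_{j,l})$ does not depend on $b$. By (8) and Borel–Cantelli, almost surely, for all large $j$, all $l\le j$ and both values of $b$,

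$$\tfrac12\Lambda_{j,l}-j\le\lambda_{\min}(Q^b_{j,l})\le2\Lambda_{j,l}+j.\tag{14}$$

Here the lower bound needs (8) only when $\Lambda_{j,l}>2j$.

Given $s\ge1$, let $2^l$ be the smallest power of two that is at least $s+\|\theta^*\|$. Then $2^l\le Cs$ and $\Lambda_{j,l}\ge\bar K_{2^j}(s)/2$. If $l\le j$ we apply (14), and if $l>j$ we use $\bar K_{2^j}(s)/s\le C$. Taking the supremum over $s$ gives

$$2^{j/2}\rho_{2^j}(\bar K)\le C(x_j+j2^{-j/2}).$$

Since $\rho_n\le2\rho_{2^j}$ on $I_j$, the hypothesis implies $\sum x_j^2=\infty$. The Abel–Dini theorem then gives

$$\sum_jw_jx_j=\sum_j\frac{x_j^2}{1+x_1^2+\dots+x_j^2}=\infty.\tag{15}$$

Let $\|\tilde\theta\|\le r$. The quantity

$$\mu_t\big[\arctan(2^{-l}(N_t+\mu_t))-\arctan(2^{-l}N_t)\big]$$

is always nonnegative. If $|Y_t|\le2^l$, both arguments are bounded by $1+\|\theta^*\|+r$, so it is at least $c2^{-l}\mu_t^2$. Therefore

$$\tilde\theta^\top(S_0(\theta)-S_0(\theta^*))\ge c\|\tilde\theta\|^2\sum_{j\le J}w_j2^{-j/2-l_j}\lambda_{\min}(Q^1_{j,l_j}).$$

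By (14), the $j$th summand is at least $w_jx_j/4-2j2^{-j/2}$ for large $j$. The sum diverges by (15) and does not depend on $\theta$. As $S_0(\theta^*)$ is bounded, (S2) follows. Lemma 7 completes the proof. □

## APPENDIX IV
## PROOF OF THEOREM 5: UNIMODAL NOISE

The score $\psi_t$ uses an observation from [10]: noise that is dense enough to mask the accurate samples also makes a median-like statistic informative.

We show that $Z^{(3)}$ separates. It depends on $n$ only through $j$, which tends to infinity. Let $S_i(\theta)$ be the sum over $t$ in (3), and put $\hat A=\hat A(\theta^*)$ and $A=\mathbb E\hat A$.

*Proof of (S1).* The function $h$ and its first $d$ derivatives are bounded by $C/(1+|x|)$. Hence, for $0\le l\le d$ and $|\mu|\le r$,

$$|\psi_t^{(l)}(x)|\le CG_t(x),\qquad G_t(x+\mu)\le(1+r)G_t(x).$$

In particular, $c\hat A\preceq\hat A(\theta)\preceq C\hat A$ on $B_r(\theta^*)$. Conditionally on the noise and the bits, (9) and (10) give, for $i\ge1$,

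$$\mathbb E\sup_{B_r(\theta^*)}\|\hat A^{-1/2}S_i\|^2\le C\sum_t\xi_tG_t(N_t)^2\varphi_t^\top\hat A^{-1}\varphi_t\le Cd.$$

The same bound holds for $S_0(\theta^*)$, on conditioning on the magnitudes and the bits. The quantities in (S1) thus have second moments at most $Cj^{-4}$. These are summable, which proves (S1).

*The mean of the reference sum.* We claim that

$$\tilde\theta^\top\mathbb ES_0(\theta)\ge c\,\tilde\theta^\top A\tilde\theta\quad\text{on }B_r(\theta^*).\tag{16}$$

By symmetry,

$$\mu_t\mathbb E\arctan(N_t+\mu_t)=\tfrac12\mu_t\mathbb E[\arctan(N_t+\mu_t)-\arctan(N_t-\mu_t)]\ge c\,\omega_t\mu_t^2.$$

By (12) and $K\ge k$, the integral parts of the scores contribute at least

$$c\sum_{\tau\le M}\int_1^\infty\frac{k_\tau(s)}{\tau^2\gamma_\tau s^4}\sum_{t\le\tau:\ \sigma_t\le s}\mu_t^2\,ds\ge c\|\tilde\theta\|^2\sum_{\tau\le M}\gamma_\tau^2.$$

Consequently,

$$\tilde\theta^\top\mathbb ES_0(\theta)\ge c\Big(V_M\|\tilde\theta\|^2+\sum_tb_t\omega_t\mu_t^2\Big).\tag{17}$$

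To bound $A$, we use Hilbert's integral inequality and the dual form of Hardy's inequality [19]. For nonnegative $f$ and $z_\tau$, they state that

$$\int_0^\infty\Big(\int_0^\infty\frac{f(s)\,ds}{s+x}\Big)^2dx\le\pi^2\int_0^\infty f^2,\qquad\sum_t\Big(\sum_{\tau\ge t}\frac{z_\tau}\tau\Big)^4\le4^4\sum_\tau z_\tau^4.$$

Let $g_\tau(x)=\int_1^\infty k_\tau(s)\,[\tau s^2(s+|x|)]^{-1}ds$. The first inequality gives $\int_0^\infty g_\tau^2\le\pi^2\gamma_\tau^3$, so (11) gives $\mathbb Eg_\tau(N_t)^2\le C\omega_t\gamma_\tau^3$. Since $G_t=b_t+\sum_{\tau=t}^Mg_\tau/(\tau\gamma_\tau)$, Minkowski's inequality yields

$$\mathbb EG_t(N_t)^2\le C(b_t^2+\omega_tb_t).$$

The second inequality gives $\sum_tb_t^2\le4^4V_M$. Hence $\tilde\theta^\top A\tilde\theta$ is at most a constant times the bracket in (17), which proves (16).

*Proof of (S2).* By (9) and (10),

$$\mathbb E\sup_{B_r(\theta^*)}\|A^{-1/2}(S_0-\mathbb ES_0)\|^2\le Cd.$$

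Also $\mathbb E\,\mathrm{tr}(A^{-1}\hat A)=d$. By Markov's inequality and Borel–Cantelli, almost surely, for all large $j$, we have $\|A^{-1/2}(S_0-\mathbb ES_0)\|\le j$ throughout the ball and $\hat A\preceq j^2A$.

For $\varepsilon\le\|\tilde\theta\|\le r$, put $z=\|A^{1/2}\tilde\theta\|\ge2^{j/2}\varepsilon$. For large $j$, the Cauchy–Schwarz inequality and (16) give

$$Z_0^{(3)}(\theta)\ge\frac{\tilde\theta^\top S_0(\theta)}{j^2\|\hat A(\theta)^{1/2}\tilde\theta\|}\ge\frac{cz^2-jz}{Cj^3z}\ge\frac{c2^{j/2}\varepsilon-j}{Cj^3}\to\infty.$$

Lemma 7 completes the proof. □

## APPENDIX V
## PROOF OF THEOREM 6: UNKNOWN PROFILE

Fix a law in $\mathcal U_2$, and put $y_j=2^{-j/2}\sum_{t\in I_j}\varphi_t^2\omega_t$. For $n\in I_{j+1}$ we have $\rho_n(\bar K)\ge2^{-j/2-1}y_j$. If $\sum y_j^2=\infty$, then $Z^{(2)}$ separates by Appendix III.

Assume from now on that $\sum y_j^2<\infty$. We show that $Z^{(4)}$ separates. Let $X_{i,j}(\theta)$ be the $j$th summand in (4), including its factor $2^{-j/2}$.

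*Proof of (S1).* Applying (11) to $g(x)=1/(1+|x|)$ gives, on $B_r(\theta^*)$,

$$\mathbb E[\zeta_t(\theta)^2+\zeta_t'(\theta)^2]\le C\varphi_t^2\omega_t.\tag{18}$$

For $i\ge1$, terms belonging to different unordered pairs are orthogonal, so $\mathbb E\|X_{i,j}\|_H^2\le Cy_j^2$. Likewise $\mathbb EX_{0,j}(\theta^*)^2\le Cy_j^2$. The blocks are independent and centered, and (9) gives (S1).

*Proof of (S2).* Put $v_t=\varphi_t^2\,\mathbb E[(1+\Xi_t^2)^{-1}]\le1$ and $\bar\zeta_t=\mathbb E\zeta_t$. On $B_r(\theta^*)$,

$$\tilde\theta\,\bar\zeta_t(\theta)\ge c\,\tilde\theta^2v_t,\qquad|\bar\zeta_t(\theta)|+|\bar\zeta_t'(\theta)|\le Cv_t.\tag{19}$$

The first bound follows from (12). For the second, note that

$$\mathbb Eh'(xU+\mu)=\frac{h(x+\mu)+h(x-\mu)}{2x}.$$

Its modulus is always at most 1, and is at most $2/x^2$ when $x\ge2r$ and $|\mu|\le r$. This bounds $\bar\zeta_t'$, and hence also $\bar\zeta_t$, since $\bar\zeta_t(\theta^*)=0$.

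Let $\beta_j=\sum_{t\in I_j}v_t$ and $\Delta_j=2^{-j/2}\beta_j^2$. If $\sigma_t\le1$, Jensen's inequality gives $v_t\ge\varphi_t^2/4$. Hence

$$2^{-j/4}K_{2^j}(1)\le4\sum_{i=0}^j2^{-(j-i)/4}\sqrt{\Delta_i}.$$

The left side is not square summable, by (5) with $a=2$. Convolution with a geometric sequence preserves square summability, so $D_J\triangleq1+\sum_{j=1}^J\Delta_j\to\infty$.

Within block $I_j$ we have $\sum_{t\ne\tau}v_tv_\tau\ge\beta_j^2-\beta_j\ge(\beta_j^2-1)/2$. For $\varepsilon\le|\tilde\theta|\le r$, (19) therefore gives

$$\mathbb EX_{0,j}(\theta)\ge c\varepsilon^2(\Delta_j-2^{-j/2}).\tag{20}$$

With $\tilde\zeta_t=\zeta_t-\bar\zeta_t$ and all indices in $I_j$,

$$X_{0,j}-\mathbb EX_{0,j}=2^{-j/2}\Big(\sum_{t\ne\tau}\tilde\zeta_t\tilde\zeta_\tau+2\sum_t\tilde\zeta_t\sum_{\tau\ne t}\bar\zeta_\tau\Big).$$

Orthogonality, (18) and (19) give $\mathbb E\|X_{0,j}-\mathbb EX_{0,j}\|_H^2\le C(y_j^2+y_j\Delta_j)$. The $y_j$ are square summable, hence bounded, and $\sum\Delta_j/D_j^2\le1$. So $\sum_j(X_{0,j}-\mathbb EX_{0,j})/D_j$ converges almost surely in $H$.

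By Kronecker's lemma, $\sum_{j\le J}(X_{0,j}-\mathbb EX_{0,j})=o(D_J)$ uniformly on the ball. Together with (20), this proves (S2).

In either case one of the statistics separates, so Lemma 7 gives strong consistency on $\mathcal U_2$. The last assertion of the theorem follows from Theorem 2(c) and the nesting of the classes. □
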